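\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PC}{P_{\mathcal{C}}}
\newcommand{\dC}{d_{\mathcal{C}}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{On Discontinuous Projected Trajectories and the Convergence of
Anti-Windup Gradient Flows on Arbitrary Closed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

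\begin{document}
\maketitle

\begin{abstract}
Anti-windup gradient flows use input saturation to enforce the constraints of an
optimization problem. Hauswirth, D\"orfler and Teel proved that their projected
trajectories converge to critical points if the feasible set is prox-regular and
the state starts close to it. We remove both restrictions. On an arbitrary closed
set the projected trajectory can jump, yet Carath\'eodory solutions exist, the
cost never increases, and every solution converges to the set of critical points.
A semi-global version contains the earlier theorem and needs a Lipschitz gradient
only where the projection is irregular. If the gradient is $L$-Lipschitz,
convergence is global for every anti-windup gain above $L$, whatever the set. We
extend the global result to variable metrics and show by periodic orbits that the
gain threshold is exact for every condition number of the metric.
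\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} nearest point of a non-convex set need not move continuously
with the point being projected. A saturated integrator can therefore produce an
input that jumps, although its state is continuous. This happens when the
admissible inputs form a union of operating regions, or are subject to sparsity or
complementarity constraints. The closed loop is then a differential inclusion with
non-convex values, and it is not clear that it has solutions at all.

Such loops are of interest in feedback-based optimization, where an integrator
driven by a cost gradient steers a plant to an optimal steady state and an
anti-windup term accounts for the saturation~\cite{HDT,HDT2}. The existing
convergence theory keeps the state in a region where no jump can occur. Here we
allow jumps.

\subsection{Simplified Problem Formulation}

Let $\cC\subset\R^n$ be non-empty and closed, let $\PC(x)$ be the set of points of
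$\cC$ nearest to $x$, and let $\Phi$ have compact sublevel sets on $\cC$. The
anti-windup gradient flow with gain $1/K$ is
\begin{equation}\label{eq:aw}
 \dot x=-\nabla\Phi(\ox)-\tfrac1K(x-\ox),\qquad \ox\in\PC(x).
\end{equation}
Its purpose is to drive the projected trajectory $\ox$ to critical points of
\begin{equation}\label{eq:prob}
 \text{minimize}\quad\Phi(p)\quad\text{subject to}\quad p\in\cC .
\end{equation}

Hauswirth, D\"orfler and Teel~\cite[Th.~2]{HDT} showed that it does so if $\cC$ is
$\alpha$-prox-regular, $x(0)$ lies at distance less than $1/(2\alpha)$ from $\cC$,
and $K<1/(2\alpha M)$. Here $M$ bounds $\|\nabla\Phi\|$ on the initial sublevel
set. The admissible range of $K$ thus shrinks to nothing as a re-entrant corner
forms in $\cC$. An example in~\cite[Ex.~3.4]{HDT2} shows that, without
prox-regularity, the underlying distance estimate fails for Krasovskii solutions.

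In its simplest form, our result is the following. \emph{If $\nabla\Phi$ is
$L$-Lipschitz and $KL<1$, then for every closed $\cC$ and every $x(0)\in\R^n$ the
system~\eqref{eq:aw} has complete solutions, and all their projected trajectories
converge to the set of critical points of~\eqref{eq:prob}.}

\subsection{Contributions}

\begin{enumerate}
\item We prove semi-global convergence on arbitrary closed sets
(Theorem~\ref{thm:semi}). The convergence theorems of~\cite{HDT} are special
cases, with no additional assumption on $\Phi$.

\item Under global curvature bounds on $\Phi$ we prove global convergence, with a
bound on $K$ that depends neither on $\cC$ nor on the initial state
(Theorem~\ref{thm:global}). We also obtain a rate estimate and, for semialgebraic
data, convergence to a single point. The theorem covers variable-metric flows,
whose convergence is left open in~\cite[Sec.~VII]{HDT}.

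\item We show that this bound on $K$ cannot be increased, even for compact,
connected, prox-regular sets (Theorem~\ref{thm:sharp}).
\end{enumerate}

\subsection{Solution Approach \& Related Work}

The proof in~\cite{HDT} differentiates $\ox$ and applies an invariance principle.
Neither step is available here, and convexifying the dynamics creates spurious
equilibria (Remark~\ref{rem:cross}). We construct solutions of~\eqref{eq:aw}
itself by adapting an argument of Bressan, Cellina and Colombo~\cite{BCC} for
cyclically monotone inclusions. We replace the derivative of $\ox$ by an integral
inequality that compares the current cost with its past values.

With a variable metric we use Toland's dual function~\cite{Toland} as a Lyapunov
function. After a change of variables, it is the forward--backward envelope,
studied for non-convex problems in~\cite{TSP}. To conclude that the discontinuous
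signal $\ox$ converges, we prove a Barbalat-type lemma by a packing argument in
the spirit of those used for self-contracted curves~\cite{DDDL}.

The right-hand side of~\eqref{eq:aw} is, up to sign and scaling, Robinson's normal
map~\cite{Robinson}. The normal-map method of~\cite{OM} and the related
forward--backward flow of~\cite{BC} allow non-convex costs but need convex
constraints. One can also read~\eqref{eq:aw} as a continuous-time
difference-of-convex algorithm. Niu~\cite{Niu} analyzes that flow for twice
differentiable components, which excludes constraints. On arbitrary closed sets,
convergence is known for the discrete projected gradient
method~\cite{ABS,Pauwels,OW}, where the existence of trajectories is not an issue.
We are not aware of an earlier convergence theorem for~\eqref{eq:aw} on such sets.

\subsection{Organization}

Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:jumps}
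provides two tools for trajectories with jumps. The main results are stated in
Section~\ref{sec:main} and proved in Sections~\ref{sec:p1}--\ref{sec:p3}.
Section~\ref{sec:concl} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\B$
for the closed unit ball. Throughout, $\cC\subset\R^n$ is non-empty and closed,
$\dC$ is the distance to $\cC$, and $T_p\cC$ is the Bouligand tangent cone. The
projection $\PC$ has non-empty compact values and is outer semicontinuous and
locally bounded~\cite[Ex.~5.23]{RW}. If $\cC$ is $\alpha$-prox-regular, then $\PC$
is single-valued and locally Lipschitz on
$\{\dC<1/(2\alpha)\}$~\cite[Sec.~II-B]{HDT}.

\subsection{Distance Functions of Closed Sets}

Let $\phi:=\frac12\dC^2$. For $p\in\PC(x)$ and every $z$ we have
$\phi(z)\le\frac12\|z-p\|^2$, that is,
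\begin{equation}\label{eq:semiconc}
 \phi(z)\le\phi(x)+\ip{x-p}{z-x}+\tfrac12\|z-x\|^2 .
\end{equation}

\begin{lemma}\label{lem:chain}
If $x$ is absolutely continuous, then so is $\phi\circ x$. For almost all $t$, the
identity $\frac{d}{dt}\phi(x(t))=\ip{x(t)-q}{\dot x(t)}$ holds for all
$q\in\PC(x(t))$.
\end{lemma}

\begin{proof}
The function $\phi$ is locally Lipschitz. Let $x$ and $\phi\circ x$ be
differentiable at an interior time $t$. The non-negative function
$\frac12\|x(\cdot)-q\|^2-\phi(x(\cdot))$ vanishes at $t$, hence so does its
derivative.
\end{proof}

Asplund's function~\cite{Asplund}
\[
 \psi(x):=\tfrac12\|x\|^2-\phi(x)=\max_{q\in\cC}\big(\ip{x}{q}-\tfrac12\|q\|^2\big)
\]
is convex, and $\PC(x)\subset\partial\psi(x)$. If $\PC$ is single-valued and
$\lambda$-Lipschitz on an open ball, then $\PC=\nabla\psi$ there. By the
Baillon--Haddad theorem for open convex domains~\cite{PV}, a $\lambda$-Lipschitz
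gradient of a convex function is $1/\lambda$-cocoercive. On that ball, therefore,
\begin{equation}\label{eq:coco}
 \|\PC(x)-\PC(z)\|^2\le\lambda\ip{\PC(x)-\PC(z)}{x-z}.
\end{equation}

\subsection{Dynamical Systems \& Solutions}

Let $f:\R^n\times\cC\to\R^n$ be continuous. A \emph{solution} of
\begin{equation}\label{eq:gen}
 \dot x=f(x,\ox),\qquad\ox\in\PC(x)
\end{equation}
consists of a locally absolutely continuous $x$ and a measurable selection
$\ox(t)\in\PC(x(t))$ that satisfy the equation almost everywhere. By Filippov's
selection lemma, these $x$ are exactly the Carath\'eodory solutions of
$\dot x\in f(x,\PC(x))$. A solution is \emph{maximal} if it cannot be extended,
and \emph{complete} if it is defined on $[0,\infty)$. Solutions need not be unique.

The dynamics do not see changes of $\ox$ on a null set, so limits involving $\ox$
are taken outside a null set of times. If $\PC$ is single-valued along $x$, then
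$\ox$ is continuous and these are ordinary limits.

\section{Projected Trajectories with Jumps}\label{sec:jumps}

\subsection{Existence}

A solution can fail to exist if the vector field pushes the state from both sides
toward a point with two nearest neighbors. Excluding this is enough, with no
regularity of $\cC$.

\begin{proposition}\label{prop:exist}
Let $\cU\subset\R^n$ be open and assume that
\begin{equation}\label{eq:tie}
 \ip{p-q}{f(x,p)-f(x,q)}>0\quad\text{for all }x\in\cU
 \text{ and all distinct }p,q\in\PC(x).
\end{equation}
Then~\eqref{eq:gen} has a solution from every $x_0\in\cU$. Every maximal solution
that stays in a compact subset of $\cU$ is complete.
\end{proposition}

\begin{proof}
Take a closed ball in $\cU$ centered at $x_0$. Since $f$ is bounded on the graph
of $\PC$ over this ball, there is $\tau>0$ such that all Euler polygons from $x_0$
stay in the ball on $[0,\tau]$. Let $x_k$ be such a polygon with step $\tau/k$.
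Thus $\dot x_k=f(\xi_k,p_k)$, where $\xi_k(t)$ is the last node and
$p_k(t)\in\PC(\xi_k(t))$ is constant between nodes. Along a subsequence, $x_k$ and
$\xi_k$ converge uniformly to a Lipschitz curve $x$.

The $p_k$ take values in a compact subset of $\cC$. By the fundamental theorem on
Young measures~\cite{Ball}, there are probability measures $\nu_t$ on this set
such that, along a further subsequence,
\[
 \int_0^\tau\varphi(t,p_k(t))\,dt\to\int_0^\tau\!\!\int\varphi(t,p)\,d\nu_t(p)\,dt
\]
for every bounded $\varphi$ that is measurable in $t$ and continuous in $p$. The
choice $\varphi=\|x(t)-p\|-\dC(x(t))$ shows that $\nu_t$ is concentrated on
$\PC(x(t))$ for almost all $t$. Passing to the limit in the integral equation for
$x_k$ gives $\dot x=\int f(x,p)\,d\nu_t(p)$.

Sum~\eqref{eq:semiconc} over the steps of $x_k$. The quadratic terms add up to
$O(1/k)$, so
\[
 \phi(x(\tau))-\phi(x_0)\le\int_0^\tau\!\!\int\ip{x-p}{f(x,p)}d\nu_t(p)\,dt .
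\]
Averaging the identity of Lemma~\ref{lem:chain} over $q$ gives
\[
 \phi(x(\tau))-\phi(x_0)
 =\int_0^\tau\!\!\iint\ip{x-q}{f(x,p)}d\nu_t(p)\,d\nu_t(q)\,dt .
\]
Subtracting and symmetrizing in $p$ and $q$, we obtain
\[
 \int_0^\tau\!\!\iint\ip{p-q}{f(x,p)-f(x,q)}d\nu_t(p)\,d\nu_t(q)\,dt\le0 .
\]
By~\eqref{eq:tie}, $\nu_t$ is a Dirac mass for almost all $t$. Its location
$\ox(t)$ is measurable, and $(x,\ox)$ is a solution.

Finally, a solution in a compact subset of $\cU$ has bounded speed. If its domain
is bounded, it has a limit in $\cU$ at the right endpoint and can be extended.
\end{proof}

\subsection{A Barbalat Lemma without Continuity}

A square-integrable signal with jumps may have ever shorter spikes of fixed
height. The next lemma rules this out for the supergradients of a semiconcave
function along a descent curve.

\begin{lemma}\label{lem:barb}
Let $x:[0,\infty)\to\R^n$ and $v:[0,\infty)\to\R$ be locally absolutely
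continuous, let $v$ be bounded below, and let $g:[0,\infty)\to\R^n$ be measurable.
Suppose there is $\beta\ge1$ such that, for almost all $t$ and all $t'$,
\begin{gather}
 v(t')\le v(t)+\ip{g(t)}{x(t')-x(t)}+\beta\|x(t')-x(t)\|^2,\label{eq:b1}\\
 \|g(t)\|^2\le-\beta\dot v(t),\qquad\|\dot x(t)\|\le\beta\|g(t)\|.\label{eq:b2}
\end{gather}
Then $g(t)\to0$ as $t\to\infty$ outside a null set.
\end{lemma}

\begin{proof}
Call $t>0$ \emph{regular} if $\dot x(t)$ and $\dot v(t)$ exist,
\eqref{eq:b1}--\eqref{eq:b2} hold, and $t$ is a Lebesgue point of $\|\dot x\|$.
At such times~\eqref{eq:b1} gives $\dot v=\ip{g}{\dot x}$, so $g\ne0$ implies
$\dot x\ne0$. By~\eqref{eq:b2}, $g\in L^2$ and
$-\dot v\ge c\|g\|\|\dot x\|$ with $c:=\beta^{-2}\le1$.

Suppose that $\|g(t_k)\|\ge\epsilon>0$ at regular times $t_k\to\infty$. Choose $N$
such that any $N$ points of $\B$ include two at distance less than $c/2$. Set
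$\theta:=c/8$ and $\lambda_j:=c\epsilon(\theta/2)^j$. Fix $k$ so large that
\[
 \eta:=\beta^2\|g\|_{L^2(t_k,t_k+1)}\le\theta\lambda_N/2 .
\]
After translations, $t_k=0$, $x(0)=0$ and $v(0)=0$. For $t\in(0,1]$ define
\[
 s(t):=\int_0^t\|\dot x\|\,dr>0,\qquad
 \sigma(t):=-\frac{v(t)}{s(t)},\qquad w(t):=\frac{x(t)}{s(t)}\in\B .
\]
The mean slope $\sigma$ is locally absolutely continuous, and
$\sigma(0^+)\ge c\epsilon$. Since $\beta s\le\eta$, inequality~\eqref{eq:b1} with
$t'=0$ gives, at regular times,
\begin{equation}\label{eq:b3}
 \sigma(t)\le\ip{-g(t)}{w(t)}+\eta .
\end{equation}
Some regular $t\in(0,1]$ has $\|g(t)\|\le\eta$, and there
$\sigma(t)\le2\eta<\lambda_N/2$. Hence $\sigma$ crosses each of the disjoint
intervals $[\lambda_j/2,\lambda_j]$, $j=1,\dots,N$, downward. From the first
crossings we pick regular times $\tau_1<\dots<\tau_N$ with
$\sigma(\tau_j)\in[\lambda_j/2,\lambda_j]$ and $\dot\sigma(\tau_j)<0$.

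Write $s_j,\sigma_j,w_j$ for the values at $\tau_j$, and let
$u_j:=-g(\tau_j)/\sigma_j$. The inequality $\dot\sigma<0$ means
$-\dot v<\sigma\|\dot x\|$, so $\|u_j\|\le1/c$. Since $\eta\le\theta\sigma_j$,
\eqref{eq:b3} gives $\ip{u_j}{w_j}\ge1-\theta$.

Now let $i<j$. Then $\sigma_j\le\theta\sigma_i$. As $v$ is non-increasing,
$\sigma_is_i\le\sigma_js_j$, and so $s_i\le\theta s_j$. Apply~\eqref{eq:b1} with
$t=\tau_i$ and $t'=\tau_j$. Using $v(\tau_i)\le0$ we get
\[
 -\sigma_js_j\le-\sigma_i\ip{u_i}{s_jw_j-s_iw_i}+\eta s_j .
\]
Division by $\sigma_is_j$ yields $\ip{u_i}{w_j}\le2\theta+\theta/c$. Therefore
$\ip{u_i}{w_i-w_j}\ge1-4\theta/c=1/2$, and $\|w_i-w_j\|\ge c/2$ for all $i<j$.
This contradicts the choice of $N$.
\end{proof}

\section{Problem Formulation \& Main Results}\label{sec:main}

\begin{assumption}\label{ass:basic}
The set $\cC$ is non-empty and closed, $\Phi$ is continuously differentiable near
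$\cC$, and the sets $\cS_\ell:=\{p\in\cC\mid\Phi(p)\le\ell\}$ are compact.
\end{assumption}

Write $\Phi_\star:=\min_\cC\Phi$ and define the gradient step and the residual by
\[
 \Gamma(p):=p-K\nabla\Phi(p),\qquad
 R(x,p):=\nabla\Phi(p)+\tfrac1K(x-p)=\tfrac1K(x-\Gamma(p)).
\]
A point $p\in\cC$ is \emph{critical} if $\ip{\nabla\Phi(p)}{w}\ge0$ for all
$w\in T_p\cC$. For prox-regular sets this is the notion of~\cite{HDT}. We call $p$
\emph{$K$-critical} if $p\in\PC(\Gamma(p))$ or, equivalently,
$\ip{\nabla\Phi(p)}{q-p}\ge-\frac1{2K}\|q-p\|^2$ for all $q\in\cC$. Every
$K$-critical point is critical.

We say that a solution \emph{settles} if it is complete and bounded and
$R(x(t),\ox(t))\to0$. Each cluster point $(x^\star,p^\star)$ then satisfies
$p^\star\in\PC(x^\star)$ and $x^\star=\Gamma(p^\star)$. Hence \emph{$\ox$
converges to the set of $K$-critical points, and $x$ to the set of equilibria}.

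For $\rho>0$ consider the set of initial conditions
\[
 \cC_\ell^\rho:=\{x\mid\dC(x)<\rho,\ \PC(x)\subset\cS_\ell\}.
\]
Let $\Sigma_\rho$ be the set of points $x$ with $\dC(x)<\rho$ that have no
neighborhood on which $\PC$ is single-valued and Lipschitz.

\begin{theorem}\label{thm:semi}
Let Assumption~\ref{ass:basic} hold, let $\ell\in\R$ and $\rho>0$, and let
$\nabla\Phi$ be Lipschitz near each point of $\cl\PC(\Sigma_\rho)$. Then there is
$K_0>0$ such that~\eqref{eq:aw} has a solution for all $K\in(0,K_0)$ and all
$x(0)\in\cC^\rho_\ell$. Every maximal such solution stays in $\cC_\ell^\rho$ and
settles, and $\Phi\circ\ox$ is non-increasing outside a null set.

If $\Sigma_\rho=\emptyset$, one can take $K_0=\rho/M$, where $M>0$ bounds
$\|\nabla\Phi\|$ on $\cS_\ell$.
\end{theorem}

If $\cC$ is $\alpha$-prox-regular and $\rho=1/(2\alpha)$, then
$\Sigma_\rho=\emptyset$ and we recover~\cite[Th.~2]{HDT} with the same bound on
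$K$. For convex $\cC$, letting $\rho\to\infty$ gives~\cite[Th.~3]{HDT}. If
$\nabla\Phi$ is locally Lipschitz, the theorem applies to every closed set and
every $\rho$, and thus to every bounded set of initial conditions in $\R^n$.

Our second result is global. We state it for the variable-metric system
\begin{equation}\label{eq:awA}
 \dot x=-A(x,\ox)\big(\nabla\Phi(\ox)+\tfrac1K(x-\ox)\big),\qquad\ox\in\PC(x).
\end{equation}
The choice $A=I$ gives~\eqref{eq:aw}. The choice $A=G(\ox)^{-1}$ gives the
anti-windup approximation of the projected gradient flow in the metric
$G$~\cite[Eq.~(3.1)]{HDT2}.

\begin{assumption}\label{ass:curv}
The function $\Phi$ is continuously differentiable on $\R^n$, and
$\frac L2\|\cdot\|^2-\Phi$ and $\Phi+\frac m2\|\cdot\|^2$ are convex for some
$L>0$ and $m\ge0$. The map $A$ is continuous on $\R^n\times\cC$. Its values are
symmetric, satisfy $A\succeq\mu I$ for some $\mu>0$, and have condition number at
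most $\kappa$.
\end{assumption}

Define
\[
 K^\star:=\Big(L+(L+m)\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\Big)^{-1},\qquad
 a:=1-KL,\qquad b:=1+Km,\qquad\gamma:=\mu\Big(1-\frac K{K^\star}\Big).
\]
For~\eqref{eq:aw} we have $K^\star=1/L$. If $\nabla\Phi$ is $L$-Lipschitz, we can
take $m=L$, and then $K^\star L=2\sqrt\kappa/(1+\kappa)$.

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{ass:basic} and~\ref{ass:curv} hold and let $0<K<K^\star$.
\begin{enumerate}[label=(\roman*)]
\item Every complete solution of~\eqref{eq:awA} settles. For any
$p_0\in\PC(x(0))$,
\begin{equation}\label{eq:rate}
 \int_0^\infty\|R(x,\ox)\|^2dt\le\frac{b^2}\gamma
 \Big(\Phi(p_0)-\Phi_\star+\frac K{2a}\|R(x(0),p_0)\|^2\Big).
\end{equation}
\item If $\cC$ and $\Phi$ are semialgebraic, then for every complete solution $x$
has finite length and $\ox$ converges to a single $K$-critical point.
\item Suppose that $A(x,p)=A(x,q)$ whenever $p,q\in\PC(x)$, as is the case
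for~\eqref{eq:aw}. Then solutions exist from every $x(0)\in\R^n$, and all maximal
solutions are complete.
\item Suppose instead that $\|A(x,p)-A(x,q)\|\le\Lambda\|p-q\|$ whenever
$\dC(x)<\rho$ and $p,q\in\PC(x)$, where $0<\rho<\infty$ and
$0\le\Lambda\rho\le\mu$. Given a compact $\cX\subset\{\dC<\rho\}$, for all
sufficiently small $K$ solutions exist from every $x(0)\in\cX$, and all maximal
ones are complete.
\end{enumerate}
\end{theorem}

By~\eqref{eq:rate}, the essential infimum of $\|R\|$ over $[0,t]$ is
$O(t^{-1/2})$. Part~(iv) applies on any closed set if $A$ is Lipschitz in its
second argument. On an $\alpha$-prox-regular set it applies to every $A$ as in
Assumption~\ref{ass:curv}, with $\Lambda=0$ and $\rho=1/(2\alpha)$.

\begin{theorem}\label{thm:sharp}
Let $L>0$, $m\ge0$ and $\kappa\ge1$. Let $K>K^\star$, or let $K=K^\star$ and
$\kappa>1$. Then there are a compact, connected, prox-regular set $\cC$, a smooth
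$\Phi$ and a constant $A$ satisfying Assumptions~\ref{ass:basic}
and~\ref{ass:curv}, for which~\eqref{eq:awA} has a periodic solution whose
projected trajectory does not converge to the set of critical points.
\end{theorem}

\begin{remark}\label{rem:cross}
Neither the Lipschitz hypothesis of Theorem~\ref{thm:semi} nor the restriction to
Carath\'eodory solutions can be dropped. Let
$\cC=\{p\in\R^2\mid|p_1|=|p_2|\}$. For $s>0$, the point $x_0=(2s,0)$ has the
projections $(s,\pm s)$.

Take $\Phi(p)=\frac23|p_2|^{3/2}$, any $K>0$, and $s<K^2$. The two velocities at
$x_0$ have second components $\pm(s/K-\sqrt s)$. Near $x_0$, a solution would
therefore satisfy $x_2\dot x_2\le0$ and $\dot x_2\ne0$ almost everywhere. Hence no
solution starts at $x_0$.

Next take $\Phi(p)=\frac12\|p-(1,0)\|^2$, $K<1$, and $s=K/(1+K)$. The two
velocities at $x_0$ now sum to zero, so $x_0$ is an equilibrium of the convexified
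(Krasovskii) system. Its projections are not critical, because $s\ne1/2$.
\end{remark}

\section{Proof of Theorem~\ref{thm:semi}}\label{sec:p1}

The set $\cZ:=\cl\PC(\Sigma_\rho)\cap(\cS_\ell+2\rho\B)$ is compact. Multiply
$\Phi$ by a smooth cutoff that equals one on an open set $\cW\supset\cZ$ and has
compact support in the open set where $\nabla\Phi$ is locally Lipschitz. The
product has a globally Lipschitz gradient. Hence, for some $L>0$,
\begin{equation}\label{eq:desc}
 \Phi(q)\le\Phi(p)+\ip{\nabla\Phi(p)}{q-p}+\tfrac L2\|q-p\|^2
 \qquad\text{for all }p,q\in\cW .
\end{equation}
Let $M>0$ bound $\|\nabla\Phi\|$ on $\cS_\ell$. Set $K_0:=\min\{\rho/M,1/L\}$, fix
$K<K_0$, and let $c:=(1-KL)/(2K)>0$. If $\Sigma_\rho=\emptyset$, we take
$\cW=\emptyset$ and $L=M/\rho$.

An open ball is of \emph{type I} if $\PC$ is single-valued and Lipschitz on it,
and of \emph{type II} if $\PC$ maps it into $\cW$. Let $\cU$ be the union of all
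these balls. Then
\begin{equation}\label{eq:cover}
 \{x\mid\dC(x)<\rho,\ \PC(x)\cap\cS_\ell\ne\emptyset\}\subset\cU .
\end{equation}
Indeed, if such an $x$ lies in no ball of type I, then $x\in\Sigma_\rho$ and
$\PC(x)\subset\cZ$. Outer semicontinuity and local boundedness then provide a ball
of type II around $x$.

Condition~\eqref{eq:tie} holds on $\cU$ for $f=-R$. It is vacuous on balls of
type I. On balls of type II, adding~\eqref{eq:desc} to its copy with $p$ and $q$
exchanged gives $\ip{p-q}{f(x,p)-f(x,q)}\ge2c\|p-q\|^2$.

\subsection{Descent across Jumps}

Along a solution, define the upper semicontinuous function
$E(t):=\max\{\Phi(q)\mid q\in\PC(x(t))\}$. Let $J$ be the set of times at which
$\Phi(\ox(t))=E(t)$.

\begin{lemma}\label{lem:descent}
For a solution of~\eqref{eq:aw} in $\cU$, the function $E$ is non-increasing and
$J$ has full measure. Moreover, for each ball of type I or II and each $\delta>0$
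there is $C>0$ such that
\begin{equation}\label{eq:osc}
 \|\ox(t)-\ox(s)\|^2\le C\big(E(s-\delta)-E(t)\big)
\end{equation}
whenever $s,t\in J$, $s\le t\le s+\delta$, and $x([s-\delta,t])$ lies in that ball.
\end{lemma}

\begin{proof}
The first two claims are local in time, so we may assume that $x$ stays in one ball.

\emph{Type I.} Here we follow~\cite{HDT}. The curve $\ox$ is absolutely continuous
and $E=\Phi\circ\ox$. Differentiating $\phi(x)=\frac12\|x-\ox\|^2$ and comparing
with Lemma~\ref{lem:chain} gives $\ip{x-\ox}{\dot\ox}=0$. By~\eqref{eq:coco},
\[
 \dot E=\ip{R(x,\ox)}{\dot\ox}=-\ip{\dot x}{\dot\ox}\le-\|\dot\ox\|^2/\lambda .
\]
The Cauchy--Schwarz inequality gives~\eqref{eq:osc} with $C=\lambda\delta$.

\emph{Type II.} For a fixed $q\in\cC\cap\cW$ let
\[
 D:=\tfrac12\|x-q\|^2-\phi(x)=\tfrac12\|q-\ox\|^2-\ip{q-\ox}{x-\ox}\ge0 .
\]
By Lemma~\ref{lem:chain}, $\dot D=\ip{\ox-q}{\dot x}$ outside a null set that does
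not depend on $q$. Using~\eqref{eq:aw} and~\eqref{eq:desc},
\begin{equation}\label{eq:D}
 \dot D+\tfrac1KD=\ip{\nabla\Phi(\ox)}{q-\ox}+\tfrac1{2K}\|q-\ox\|^2
 \ge\Phi(q)-\Phi(\ox)+c\|q-\ox\|^2 .
\end{equation}
For almost all $t$ and all $q\in\PC(x(t))$ we have $D(t)=\dot D(t)=0$, and hence
$\Phi(q)\le\Phi(\ox(t))$. Thus $J$ has full measure.

Now take any $t_0<t_1$ and any $q\in\PC(x(t_1))$. Multiply~\eqref{eq:D} by
$e^{(r-t_1)/K}$ and integrate. Since $D(t_1)=0\le D(t_0)$,
\begin{equation}\label{eq:memory}
 c\int_{t_0}^{t_1}e^{(r-t_1)/K}\|q-\ox(r)\|^2dr
 \le\int_{t_0}^{t_1}e^{(r-t_1)/K}\big(E(r)-\Phi(q)\big)dr .
\end{equation}
Given an interval $[t_0,t]$, let $t_1$ be the first maximizer of $E$ on it, which
exists by upper semicontinuity. If $t_1>t_0$, choose $q$ with $\Phi(q)=E(t_1)$.
The right-hand side of~\eqref{eq:memory} is then negative, which is impossible. So
$t_1=t_0$, and $E$ is non-increasing.

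Finally, apply~\eqref{eq:memory} on $[s-\delta,t]$ with $q=\ox(t)$ and on
$[s-\delta,s]$ with $q=\ox(s)$. In both cases
\[
 c\,e^{-2\delta/K}\int_{s-\delta}^s\|q-\ox(r)\|^2dr
 \le2\delta\big(E(s-\delta)-E(t)\big).
\]
The triangle inequality gives~\eqref{eq:osc} with $C=8e^{2\delta/K}/c$.
\end{proof}

\subsection{Invariance \& Convergence}

\begin{proposition}\label{prop:inv}
Solutions of~\eqref{eq:aw} exist from every $x(0)\in\cC_\ell^\rho$. Each maximal
one is complete and stays in $\cC_\ell^\rho$ and in a compact subset of $\cU$.
\end{proposition}

\begin{proof}
Let $\rho':=\max\{\dC(x(0)),KM\}<\rho$. By~\eqref{eq:cover}, the compact set
$\cY:=\{x\mid\dC(x)\le\rho',\ \PC(x)\cap\cS_\ell\ne\emptyset\}$ lies in $\cU$. As
long as a solution is in $\cU$, Lemma~\ref{lem:descent} gives $E\le\ell$, and
Lemma~\ref{lem:chain} gives $\frac d{dt}\phi(x)\le\dC(x)(M-\dC(x)/K)$. The
solution therefore remains in $\cY\cap\cC_\ell^\rho$ and cannot reach the boundary
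of $\cU$. Proposition~\ref{prop:exist} yields existence and completeness.
\end{proof}

\begin{proposition}\label{prop:settle}
Every maximal solution of~\eqref{eq:aw} with $x(0)\in\cC^\rho_\ell$ settles.
\end{proposition}

\begin{proof}
Cover $\cY$ by finitely many balls of type I or II. Since $\dot x$ is bounded,
there is $\delta>0$ such that $x$ stays in one of these balls on every time
interval of length $2\delta$. So~\eqref{eq:osc} holds with a single constant. As
$E$ is non-increasing and bounded below, the right-hand side of~\eqref{eq:osc}
tends to zero. Chaining this estimate gives, for each fixed $\tau>0$,
\[
 \sup_{r\in J\cap[t-\tau,t]}\|\ox(r)-\ox(t)\|\to0\qquad(t\to\infty,\ t\in J).
\]
Since $K\dot x=\Gamma(\ox)-x$, variation of constants yields
\[
 x(t)-\Gamma(\ox(t))=e^{-t/K}\big(x(0)-\Gamma(\ox(t))\big)
 +\frac1K\int_0^te^{(r-t)/K}\big(\Gamma(\ox(r))-\Gamma(\ox(t))\big)dr .
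\]
The map $\Gamma$ is bounded and uniformly continuous on $\cS_\ell$. Hence the
integral over $[t-\tau,t]$ tends to zero, and the other terms are
$O(e^{-\tau/K})$. Letting $\tau\to\infty$ shows that $R(x,\ox)\to0$.
\end{proof}

Lemma~\ref{lem:descent} and Propositions~\ref{prop:inv} and~\ref{prop:settle}
together prove Theorem~\ref{thm:semi}.

\section{Proof of Theorem~\ref{thm:global}}\label{sec:p2}

\subsection{A Continuous Lyapunov Function}

Let $h:=\frac12\|\cdot\|^2-K\Phi$, so that $\nabla h=\Gamma$. We have $a>0$, and
both $h-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-h$ are convex. We use two
standard consequences. First, $\Gamma-\frac{a+b}2I$ is $\frac{b-a}2$-Lipschitz.
Second, $\Gamma$ is bijective, and the convex conjugate $h^*$ is $1/b$-strongly
convex with the $1/a$-Lipschitz gradient $\Gamma^{-1}$.

\begin{lemma}\label{lem:angle}
For every value $A$ of the metric and all $z,z'\in\R^n$,
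\[
 \ip{z-z'}{A(\Gamma(z)-\Gamma(z'))}\ge\gamma\|z-z'\|^2 .
\]
\end{lemma}

\begin{proof}
With $u=z-z'$, the left-hand side is at least
$\frac{a+b}2\ip u{Au}-\frac{b-a}2\|Au\|\|u\|$. Kantorovich's inequality states
that $\|Au\|\|u\|\le\frac{1+\kappa}{2\sqrt\kappa}\ip u{Au}$. The claim follows
from $A\succeq\mu I$ and the identity
\begin{equation}\label{eq:id}
 \frac{a+b}2-\frac{b-a}2\cdot\frac{1+\kappa}{2\sqrt\kappa}=1-\frac K{K^\star}.
\end{equation}
\end{proof}

Define the locally Lipschitz function $V:=(h^*-\psi)/K$.

\begin{lemma}\label{lem:V}
Let $p\in\PC(x)$ and $g:=(\Gamma^{-1}(x)-p)/K$. Then $\|R(x,p)\|\le b\|g\|$ and
\begin{gather}
 \tfrac K{2b}\|R(x,p)\|^2\le V(x)-\Phi(p)\le\tfrac K{2a}\|R(x,p)\|^2,\label{eq:V1}\\
 V(z)\le V(x)+\ip g{z-x}+\tfrac1{2aK}\|z-x\|^2\qquad\text{for all }z.\label{eq:V2}
\end{gather}
The sublevel sets of $V$ are compact. Along any solution of~\eqref{eq:awA}, with
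$p=\ox$, we have $\frac d{dt}V(x)\le-\gamma\|g\|^2$ almost everywhere.
\end{lemma}

\begin{proof}
Let $y:=\Gamma^{-1}(x)$. Then $KR(x,p)=\Gamma(y)-\Gamma(p)$, which gives the first
bound. From $\psi(x)=\ip xp-\frac12\|p\|^2$ and
$h(p)+h^*(\Gamma(p))=\ip p{\Gamma(p)}$ we get
\[
 K\big(V(x)-\Phi(p)\big)=h^*(x)-h^*(\Gamma(p))-\ip p{x-\Gamma(p)}.
\]
Since $p=\nabla h^*(\Gamma(p))$, this proves~\eqref{eq:V1}.
Inequality~\eqref{eq:V2} follows from $p\in\partial\psi(x)$ and the Lipschitz
continuity of $\nabla h^*$. If $V(x)\le\ell$, then~\eqref{eq:V1} shows that
$p\in\cS_\ell$ and bounds $x-\Gamma(p)$, so the sublevel set is compact. Finally,
by Lemmas~\ref{lem:chain} and~\ref{lem:angle},
\[
 \tfrac d{dt}V(x)=\ip g{\dot x}
 =-K^{-2}\ip{y-\ox}{A(\Gamma(y)-\Gamma(\ox))}\le-\gamma\|g\|^2.\qedhere
\]
\end{proof}

\subsection{Convergence of Complete Solutions}

\begin{proof}[Proof of (i)]
By Lemma~\ref{lem:V}, $x$ is bounded and $v:=V\circ x\ge\Phi_\star$. Integrating
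$\dot v\le-\gamma b^{-2}\|R\|^2$ and using~\eqref{eq:V1} gives~\eqref{eq:rate}.
The matrix $A(x,\ox)$ is bounded along the solution, so $\|\dot x\|$ is at most a
constant times $\|g\|$. Together with~\eqref{eq:V2} and
$\dot v\le-\gamma\|g\|^2$, this verifies the hypotheses of Lemma~\ref{lem:barb}.
Thus $g\to0$, and hence $R\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
This is \L ojasiewicz's argument. Let $x^\star$ be a cluster point of $x$, so that
$v$ decreases to $v_\infty:=V(x^\star)$. If $v$ reaches $v_\infty$, then $x$ is
constant from that time on. Assume it does not.

The function $-V$ is continuous and semialgebraic. By~\eqref{eq:V2}, $-g(t)$ is a
Fr\'echet subgradient of $-V$ at $x(t)$, so $0$ is a limiting subgradient at
$x^\star$. The nonsmooth \L ojasiewicz inequality~\cite[Th.~3.1]{BDL} provides
$\theta\in[0,1)$, $C>0$ and a ball around $x^\star$ with the following property:
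$|V(z)-v_\infty|^\theta\le C\|\zeta\|$ for every $z$ in the ball with
$V(z)\ne v_\infty$ and every subgradient $\zeta$ of $-V$ at $z$. While $x$ is in
this ball, therefore,
\[
 -\tfrac d{dt}(v-v_\infty)^{1-\theta}\ge\tfrac{(1-\theta)\gamma}C\|g\|
 \ge c\|\dot x\|
\]
for some $c>0$. Once $x$ is close enough to $x^\star$, the length it can still
travel in the ball is too small to reach the boundary. So $x$ has finite length
and tends to $x^\star$. In both cases $\ox=\Gamma^{-1}(x)-Kg$ tends to
$\Gamma^{-1}(x^\star)$, which is $K$-critical by~(i).
\end{proof}

\subsection{Existence of Complete Solutions}

Let $f(x,p):=-A(x,p)R(x,p)$. Then
\[
 K\big(f(x,p)-f(x,q)\big)=A(x,p)\big(\Gamma(p)-\Gamma(q)\big)
 +\big(A(x,p)-A(x,q)\big)\big(\Gamma(q)-x\big).
\]
If $\|A(x,p)-A(x,q)\|\le\Lambda\|p-q\|$, Lemma~\ref{lem:angle} gives
\begin{equation}\label{eq:tieA}
 K\ip{p-q}{f(x,p)-f(x,q)}\ge\big(\gamma-\Lambda\|x-\Gamma(q)\|\big)\|p-q\|^2 .
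\end{equation}

\begin{proof}[Proof of (iii)]
By~\eqref{eq:tieA} with $\Lambda=0$, condition~\eqref{eq:tie} holds on $\R^n$.
Solutions stay in compact sublevel sets of $V$, so Proposition~\ref{prop:exist}
applies.
\end{proof}

\begin{proof}[Proof of (iv)]
Choose $\max_\cX\dC<\rho_0<\rho_1<\rho$. Let $\cX':=\cX+4\kappa\rho\B$, and let
$M>0$ and $\ell$ be upper bounds for $\|\nabla\Phi\|$ and $\Phi$ on $\PC(\cX')$.
Along a solution starting in $\cX$, write $d:=\dC(x)$ and let $\lambda$ be the
smallest eigenvalue of $A(x,\ox)$. While $x\in\cX'$ and $d>2\kappa KM$,
Lemma~\ref{lem:chain} gives
\[
 \dot d\le\lambda\Big(\kappa M-\frac dK\Big)\le-\frac{\lambda d}{2K},\qquad
 \|\dot x\|\le\kappa\lambda\Big(M+\frac dK\Big)\le\frac{2\kappa\lambda d}K
 \le-4\kappa\dot d .
\]
Until $d\le2\kappa KM$ holds for the first time, we thus have $d\le\rho_0$, and
$x$ travels a distance of at most $4\kappa\rho_0$ and stays in $\cX'$.

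At that time $\|R\|\le(1+2\kappa)M$, so~\eqref{eq:V1} gives $V\le\ell+1$ for small
$K$. From then on, \eqref{eq:V1} shows that $\ox\in\cS_{\ell+1}$ and
\[
 d\le\sqrt{2bK(\ell+1-\Phi_\star)}+K\max_{\cS_{\ell+1}}\|\nabla\Phi\|,
\]
which is at most $\rho_0$ for small $K$. Hence, for small $K$, all solutions from
$\cX$ stay in a compact subset of $\{\dC\le\rho_0\}$ that contains $\cX$ and does
not depend on $K$.

Let $\cU\subset\{\dC<\rho_1\}$ be a bounded open neighborhood of this set.
Uniformly over $x\in\cU$ and $q\in\PC(x)$, we have
$\|x-\Gamma(q)\|\le\rho_1+O(K)$. Also $\gamma\to\mu>\Lambda\rho_1$ as $K\to0$.
By~\eqref{eq:tieA}, condition~\eqref{eq:tie} holds on $\cU$ for small $K$, and
Proposition~\ref{prop:exist} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:p3}

\subsection{Euclidean Metric}

Let $\kappa=1$, $A=I$ and $KL>1$. Identify $\R^2$ with $\mathbb C$, and let
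$\cC:=\{e^{i\theta}\mid|\theta|\le3\pi/4\}$. This is a prox-regular arc with
endpoints $p_\pm:=e^{\pm3\pi i/4}$. Let $h_0$ be smooth, compactly supported, and
equal to $\frac12|z|^2+2\arg z$ near $\cC$. Set
\[
 \Phi(z):=\tfrac1K\big(\tfrac12|z|^2-\epsilon h_0(z)\big).
\]
Since $1/K<L$, we have $0\prec\nabla^2\Phi\preceq LI$ for small $\epsilon>0$. On
$\cC$ we have $\nabla h_0(p)=(1+2i)p$, so the dynamics read
$K\dot x=\epsilon(1+2i)\ox-x$. The following three pieces are solutions:
\begin{enumerate}
\item $x=\epsilon e^{i\theta}$ and $\ox=e^{i\theta}$, where $K\dot\theta=2$ and
$\theta$ runs from $-3\pi/4$ to $3\pi/4$;
\item $x=\epsilon(1+is)p_+$ and $\ox=p_+$, where $K\dot s=2-s$ and $s$ runs from
$0$ to $1$;
\item $x=\epsilon(1+is)p_-$ and $\ox=p_-$, where $K\dot s=2-s$ and $s$ runs from
$-1$ to $0$.
\end{enumerate}
Each takes finite time. Since $(1+i)p_+=(1-i)p_-=-\sqrt2$, they form a periodic
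orbit. In every period $\ox$ traverses the whole arc. No point of the arc other
than $p_\pm$ is critical, because the tangential derivative of $\Phi$ equals
$-2\epsilon/K$.

\subsection{Non-Euclidean Metrics}

Let $\kappa>1$ and $K\ge K^\star$. Identify $\R^4$ with $\mathbb C^2$ and set
\[
 \Phi(z):=\frac{K^\star}{2K}\big(L|z_1|^2-m|z_2|^2\big),\qquad
 A:=\begin{pmatrix}1&-c\\-c&1\end{pmatrix},\qquad c:=\frac{\kappa-1}{\kappa+1}.
\]
Then $A$ has condition number $\kappa$ and Assumption~\ref{ass:curv} holds. The
map $\Gamma$ is the matrix $\operatorname{diag}(a_\star,b_\star)$, where
$0<a_\star:=1-K^\star L<b_\star:=1+K^\star m$. Identity~\eqref{eq:id} at $K^\star$
gives $\frac{b_\star-a_\star}{b_\star+a_\star}=\frac{2\sqrt\kappa}{1+\kappa}$, that
is, $c(a_\star+b_\star)=2\sqrt{a_\star b_\star}$. For
$u:=(\sqrt{b_\star},\sqrt{a_\star})^\top$ it follows that
\[
 u^\top A\Gamma u
 =\sqrt{a_\star b_\star}\big(2\sqrt{a_\star b_\star}-c(a_\star+b_\star)\big)=0 .
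\]
Define $x_0:=A\Gamma u\in\R^2\setminus\{0\}$ and $p_0:=\Gamma^{-1}x_0+iu$. Then
$A(\Gamma p_0-x_0)=ix_0$, so
\[
 x(t):=e^{it/K}x_0,\qquad\ox(t):=e^{it/K}p_0
\]
satisfy $K\dot x=A(\Gamma\ox-x)$, which is the equation in~\eqref{eq:awA}.

It remains to choose $\cC$. Let $\eta:=(x_0-p_0)/\|x_0-p_0\|$ and
$z_0:=p_0-\epsilon\eta$, and set
\[
 \cC:=\{e^{i\theta}z_0\mid\theta\in\R\}+\epsilon\B .
\]
For small $\epsilon>0$ this is a compact tube around a circle. Its boundary is
smooth, so it is prox-regular. Since $x_0^\top u=0$, the number
$x_0^\top p_0=x_0^\top\Gamma^{-1}x_0$ is real and positive, and so is
$x_0^\top z_0$ for small $\epsilon$. Hence $z_0$ is the unique point of the circle
nearest to $x_0$, and $\PC(x_0)=\{z_0+\epsilon\eta\}=\{p_0\}$. By rotational
symmetry, $\PC(x(t))=\{\ox(t)\}$ for all $t$.

The set $\cC$ contains the ball $z_0+\epsilon\B$. If $p_0$ were critical, we would
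therefore have $-K\nabla\Phi(p_0)=(\Gamma-I)p_0=\lambda(x_0-p_0)$ for some
$\lambda\ge0$. Taking imaginary parts gives $(\Gamma-I)u=-\lambda u$. This is
impossible, because $u$ is not an eigenvector of $\Gamma$. By symmetry, no point
of the periodic orbit $\ox$ is critical. The critical set of this smooth domain is
closed, so $\ox$ keeps a positive distance from it.\hfill$\square$

\section{Conclusions}\label{sec:concl}

Anti-windup gradient flows need no regularity of the feasible set beyond
closedness, provided the cost gradient is Lipschitz where the projection is
irregular. The gain that guarantees convergence on all closed sets is determined
by the curvature of the cost and the condition number of the metric.

Our threshold is exact over the class of closed sets, but a particular set may
tolerate a smaller gain. We have not decided the boundary case $KL=1$ for the
Euclidean metric, and we have not treated saddle-point flows. In view of
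Remark~\ref{rem:cross}, it would also be useful to identify the measurement errors
under which convergence on irregular sets persists.

\end{document}
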